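\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\topt}{t_{\textup{opt}}}
\newcommand{\ts}{t_{\star}}
\newcommand{\Piloc}{\Pi_{\textup{loc}}}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{On the Price of Optimal Early Stopping under Covariate Shift:\\ Well-conditioned versus Ill-conditioned Features}
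\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stopping time is usually chosen on the training distribution, even when the model will be used on a different one. We determine what this costs for gradient flow in linear regression with a randomly oriented signal. Ridge regression tuned in this way remains optimal under every covariate shift. We show that the optimal early stopping time does not. Under a shift of size $\kappa$, it inflates the excess risk by a worst-case factor of $(1+o(1))\sqrt{\kappa/(4e\log\kappa)}$, and it can lose this factor even against never stopping. The lower bound needs only Gaussian inputs with one weak feature. The loss has a sharp threshold in the condition number $c$ of the sample covariance. It is at most $3/2$ for every shift when $c\le 2$, and its worst case has order $\kappa^{(c-2)/(2c-2)}$ for every $c>2$. We also find the order of the loss for a class of spectral methods, in which it is bounded exactly for the methods that saturate like ridge regression.
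\end{abstract}

\section{Introduction}

Early stopping and the $\ell_2$ penalty are often treated as interchangeable regularizers. For least squares there is a good reason. When the signal is isotropic, the best point on the gradient flow path has at most $1.2147$ times the risk of the best ridge estimator \citep{ali2019}. This comparison holds for any test distribution, provided that both methods are tuned for that distribution.

In practice, the validation data come from the \emph{source} distribution that generated the training set, and the model is then used on a \emph{target} distribution. \citet{shen2022} located the source-optimal stopping time of gradient flow for isotropic Gaussian inputs. They suggested that the Gaussian assumption can be replaced by bounds on the singular values of the data matrix. They also left two questions open: whether their stopping time helps under a domain shift, and how other optimizers behave. In this paper we determine how far the optimality of that stopping time extends under covariate shift, as a function of the shift, the singular values and the optimizer.

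\paragraph{A gap between two known facts}
Call the \emph{price} of a stopping time its target excess risk divided by that of the best stopping time for the target. For ridge regression the analogous price is exactly $1$, because the optimal penalty does not depend on the test covariance \citep{patil2024}. Since gradient flow tracks ridge regression, one might expect source-optimal early stopping to have a bounded price. The two facts do not imply this. A time that minimizes the source risk need not be close to a time at which gradient flow resembles the best ridge estimator.

If the source and target covariances agree within a factor $\kappa$, the price is trivially at most $\kappa$. We prove that its worst case is
\[
(1+o(1))\sqrt{\frac{\kappa}{4e\log\kappa}}
\]
at a global minimum of the source risk (Theorem~\ref{thm:global}). At the first local minimum, which is the definition used by \citet{shen2022}, it is $\sqrt\kappa/4+O(1)$ (Theorem~\ref{thm:local}). In the extremal examples, training to convergence is asymptotically optimal for both the source and the target. The whole loss comes from stopping early.

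\paragraph{Well-conditioned vs.\ ill-conditioned features}
Bounds on the singular values prevent this loss only in a narrow range. If the nonzero eigenvalues of the sample covariance lie within a factor $2$ of each other, the price is at most $3/2$ for every target. For any larger factor, the worst-case price grows polynomially in $\kappa$ (Theorem~\ref{thm:cond}). For instance, take the model of \citet{shen2022} and divide the variance of one feature by three. At a suitable sample size, the price can then be of order $d^{1/4}$ in dimension $d$ (Proposition~\ref{prop:example}).

\paragraph{Other optimizers and longer training}
The loss is not special to gradient flow. Ridge regression is one step of the proximal point method, and $m$ steps have a worst-case price of order $\kappa^{(m-1)/(2m-1)}$. Theorem~\ref{thm:filter} gives the order for a general class of spectral methods. Training longer by a fixed factor does not remove the loss either (Proposition~\ref{prop:longer}).

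\subsection{Related work}

The closest results are the comparison of \citet[Theorem 3]{ali2019} and the invariance of the optimal ridge penalty in \citet[Proposition 3]{patil2024}. Our starting point is the spectral formula for the risk used by \citet{ali2019} and \citet{shen2022}. The optimal time for a single eigendirection is due to \citet{advani2020}, and \citet{heckel2021} explained epoch-wise double descent by the mismatch between such times. \citet{sonthalia2024} give conditions under which early stopping is beneficial, in a setting that allows covariate shift. \citet{wu2025} and \citet{kim2026} compare optimally tuned spectral methods in distribution, where gradient descent dominates ridge regression up to constants. To our knowledge, the worst-case cost of evaluating a source-optimal stopping time on a shifted target had not been determined.

It is known in other settings that the best regularization can depend on the target. \citet{tripuraneni2021} compare source and target tuning of random feature regression. The minimax penalty of \citet{ma2023} depends on the size of the shift, and \citet{wang2023} tunes kernel ridge regression with unlabeled target data. \citet{blanchard2018} study the transfer of early stopping guarantees from the prediction norm to the estimation norm. \citet{rubachev2026} report that in-distribution validation can hurt out-of-distribution performance as datasets grow. In our model a single stopping time is nearly optimal for all targets at once, so the loss is caused by the tuning rule alone.

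Saturation and iterated Tikhonov regularization are classical \citep{engl1996}. Our Lemma~\ref{lem:reweight} is a variant of the Cauchy--Schwarz bounds used in distributionally robust optimization \citep{duchi2019}.

\subsection{Notation}
Logarithms are natural, $\preceq$ is the positive semidefinite order, and $\be_j$ is the $j$th standard basis vector. We write $F\asymp G$ if $F/G$ lies between two positive universal constants. A subscript lists parameters on which the constants may depend.

\section{Main results}

\subsection{Early stopping under covariate shift}

Fix a nonzero data matrix $X\in\R^{n\times d}$, a nonzero $\theta^*\in\R^p$ with $p\le d$, and $\sigma>0$. As in the over-informative setting of \citet{shen2022}, the labels are
\[
y=X\beta^*+\epsilon,\qquad \beta^*=P^\top\theta^*,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),
\]
where $P\in\R^{p\times d}$ is a uniformly random semi-orthogonal matrix independent of $\epsilon$. Let $\hS=X^\top X/n$. Gradient flow on $\frac1{2n}\norm{y-X\beta}^2$, started at zero, is
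\begin{equation}\label{eq:path}
\beta(t)=\hS^{+}\big(I-g(t\hS)\big)X^\top y/n,\qquad g(x)=e^{-x}.
\end{equation}
For test inputs with second moment matrix $A$, the expected excess risk is
\[
\cE_A(t)=\E_{P,\epsilon}\big[(\beta(t)-\beta^*)^\top A(\beta(t)-\beta^*)\big].
\]
Its limit $\cE_A(\infty)$ is the excess risk of training to convergence. The natural time scale is
\[
s=\frac{n\norm{\theta^*}^2}{d\sigma^2}.
\]

An \emph{instance} consists of $(X,\theta^*,\sigma)$, a source matrix $S\succ0$ and a nonzero target matrix $T\succeq0$. It has \emph{shift at most $\kappa$} if
\[
\rho S\preceq T\preceq\kappa\rho S\qquad\text{for some }\rho>0.
\]
This holds, for example, when the density ratio of the two input distributions varies by a factor of at most $\kappa$. The value $\kappa=\infty$ imposes no restriction on $T$. The \emph{condition number} of an instance is the ratio of the largest to the smallest nonzero eigenvalue of $\hS$.

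Let $\ts$ be any global minimizer of $\cE_S$. Let $\topt$ be the first zero of $\frac{d}{dt}\cE_S$, as in \citet{shen2022}. Both exist by Lemma~\ref{lem:flow}, and $\topt\le\ts$. Define
\[
\price(t)=\frac{\cE_T(t)}{\inf_{t'\ge0}\cE_T(t')}.
\]
Let $\Pi(\kappa,c)$ be the supremum of $\price(\ts)$ over all instances with shift at most $\kappa$ and condition number at most $c$. Define $\Piloc(\kappa,c)$ in the same way with $\topt$. We omit $c$ when it is unrestricted.

\begin{remark}
Suppose that $X$ has independent standard normal entries, $S=I$, and $T$ is fixed. Averaging $\cE_T(t)$ over the eigenvectors of $\hS$ gives $(\tr T/d)\,\cE_I(t)$. So in the exactly isotropic model, a shift only rescales the averaged risk curve. Section~\ref{sec:example} shows that changing one feature is enough to break this.
\end{remark}

\begin{remark}
The upper bounds use only the first two moments of $(\beta^*,\epsilon)$. They assume no relation between $n$ and $d$ or between $S$ and $\hS$, and none of the matrices need commute. They are proved with the risk of the best ridge estimator in the denominator, which is a stronger statement.
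\end{remark}

\subsection{Arbitrary features}

\begin{theorem}[Price of the optimal early stopping time]\label{thm:global}
As $\kappa\to\infty$,
\[
\Pi(\kappa)=(1+o(1))\sqrt{\frac{\kappa}{4e\log\kappa}}.
\]
The lower bound is attained by the ratio $\cE_T(\ts)/\cE_T(\infty)$, with probability tending to one, on instances where $\norm{\theta^*}=\sigma$ and the rows of $X$ are independent samples from $\mathcal N(0,S)$.
\end{theorem}

Theorem~\ref{thm:global} shows that {\bf stopping at the source-optimal time can be polynomially worse on the target than never stopping.} An informal explanation is as follows. A strong direction with signal-to-noise ratio $U$ gains only a fraction $1/U$ of its risk from early stopping. If almost all directions are strong, this small gain still decides the stopping time. A direction that is about $\log U$ times slower is then only partly fitted, and its risk is about $U/\log U$ times larger than necessary. The source tolerates such directions when their weight is at most about $(\log U)/U^2$. A shift of size $\kappa\approx U^2/\log U$ gives them constant weight.

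\subsection{Well-conditioned and ill-conditioned features}

\begin{theorem}[Threshold at condition number two]\label{thm:cond}
\leavevmode
\begin{enumerate}
\item[(a)] $\Pi(\infty,2)=3/2$.
\item[(b)] For all $1\le\kappa<\infty$ and $2\le c\le\infty$,
\[
\Pi(\kappa,c)\asymp\frac{1}{\sqrt b}\,\kappa^{\frac{b-2}{2b-2}},\qquad\text{where } b=\min\{c,\,2+\log\kappa\}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:cond} shows that {\bf a bound $c$ on the condition number makes optimal early stopping safe under all shifts if and only if $c\le2$.} A condition number of order $\log\kappa$ already gives the full price of Theorem~\ref{thm:global}.

The number two has a simple origin. At its own optimal time, a strong direction has squared bias about $U^{-2}$ and variance about $U^{-1}$. A direction that is $c$ times slower has squared bias about $U^{-2/c}$. This stays within the order of the variance exactly when $c\le2$.

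Stopping at the first local minimum has the same threshold and a larger worst case.

\begin{theorem}[Price of the first local minimum]\label{thm:local}
For all $1\le\kappa<\infty$,
\[
\frac{\sqrt\kappa}{4}-1\le\Piloc(\kappa)\le\frac{\sqrt\kappa}{4}+2.
\]
Moreover $\Piloc(\infty,2)=3/2$, and $\Piloc(\kappa,c)\asymp_c\kappa^{(c-2)/(2c-2)}$ for each finite $c>2$.
\end{theorem}

\section{An example with one weak feature}\label{sec:example}

One construction gives the lower bounds in Theorems~\ref{thm:global} and~\ref{thm:cond}.

\begin{proposition}\label{prop:example}
Fix $\alpha\in(0,1)$. For large $\kappa$ and $2\le b\le2+\log\kappa$, set
\begin{gather*}
d=\lceil\kappa\rceil+1,\qquad U=\big\lfloor(\alpha^2b\kappa)^{\frac{b}{2b-2}}\big\rfloor,\qquad n=Ud,\qquad\norm{\theta^*}=\sigma,\\
S=\diag(1,\dots,1,1/b),\qquad T=\diag(1,\dots,1,\kappa/b),\qquad T_0=\be_d\be_d^\top .
\end{gather*}
Let $X$ be any matrix such that
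\begin{equation}\label{eq:close}
(1-\delta)S\preceq\hS\preceq(1+\delta)S,\qquad\delta=\kappa^{-1/5}.
\end{equation}
Then, as $\kappa\to\infty$, uniformly in $b$, $X$ and $t\le\ts$,
\[
\frac{\cE_T(t)}{\cE_T(\infty)}\ge(1-o(1))\Big(1+\frac{K_\alpha}2\Big),\qquad
\frac{\cE_{T_0}(t)}{\cE_{T_0}(\infty)}\ge(1-o(1))(1+K_\alpha),
\]
where
\[
K_\alpha=(1-\alpha)^{2/b}\,(\alpha^2\kappa)^{\frac{b-2}{2b-2}}\,b^{-\frac{b}{2b-2}}.
\]
If the rows of $X$ are independent samples from $\mathcal N(0,S)$, then \eqref{eq:close} holds with probability at least $1-2e^{-d/2}$ for large $\kappa$.
\end{proposition}

For $b=2+\log\kappa$, the price in this example has order $n^{1/3}/(\log n)^{2/3}$. The example is also extremal when the shift is unrestricted and the dimension is given.

\begin{corollary}\label{cor:dim}
Among $d$-dimensional instances with $S=\hS$ and arbitrary $T$, the supremum of $\price(\ts)$ is $(1+o(1))\sqrt{d/(e\log d)}$ as $d\to\infty$.
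\end{corollary}

\paragraph{Rare groups}
The same example arises when estimating the means of $d$ groups. Give each sample of group $j$ the input $\sqrt d\,\be_j$. Put $\lceil U/b\rceil$ samples in the last group, and divide the others as evenly as possible. The diagonal matrix $\hS$ then matches $S$ up to relative errors $O(b/U+1/d)$, so \eqref{eq:close} holds. Up to scaling, $\cE_S$ is the average error in a population whose last group is $b$ times rarer than the others, and $\cE_{T_0}$ is the error on that group.

By Theorem~\ref{thm:cond}(a), if all group sizes are within a factor two, stopping at the best average error is within $3/2$ of optimal for every group. By Proposition~\ref{prop:example}, a single group that is three times rarer can lose a factor of order $d^{1/4}$.

\section{Other optimizers and longer training}\label{sec:other}

We now replace the exponential in \eqref{eq:path} by
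\begin{equation}\label{eq:filter}
g(x)=\frac1{1+xh(x)},\qquad h:[0,\infty)\to[1,\infty)\text{ continuous and nondecreasing},\quad h(0)=1.
\end{equation}
Ridge regression with penalty $1/t$ has $h\equiv1$, and gradient flow has $h(x)=(e^x-1)/x$. Taking $m$ proximal point steps of size $t/m$, also known as iterated Tikhonov regularization, gives $h(x)=((1+x/m)^m-1)/x$. Let $\Pi_h(\kappa)$ be the worst-case price of the source-optimal $t$ for the method \eqref{eq:filter}.

\begin{theorem}[Price of a spectral method]\label{thm:filter}
For $1\le\kappa<\infty$, let $x_\kappa$ be the solution of $x\,h(x)^2=\kappa$. Then
\[
\frac{h(x_\kappa)}{12(1+h(1))^2}\le\Pi_h(\kappa)\le1+h(1)+h(x_\kappa).
\]
In particular, $\Pi_h$ is bounded if and only if $h$ is bounded. For $m$ proximal point steps, $\Pi_h(\kappa)\asymp_m\kappa^{(m-1)/(2m-1)}$.
\end{theorem}

A bounded $h$ means that the bias factor $g(x)$ decays only like $1/x$. This is the saturation of ridge regression, which is usually counted as a defect. Theorem~\ref{thm:filter} shows that {\bf within this class, tuning on the source is safe exactly for the methods that saturate like ridge regression.} The conclusion does not extend to discontinuous methods. For principal component regression, keeping the eigenvalues above $1/s$ is optimal for every test distribution.

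Since the source-optimal time is too early for the target, it is natural to train longer by a fixed factor.

\begin{proposition}\label{prop:longer}
For gradient flow, $a\ge1$ and $3\le\kappa<\infty$, the supremum over instances with shift at most $\kappa$ satisfies
\[
\sup\,\price(a\ts)\asymp a+\sqrt{\frac{\kappa}{a\log\kappa}}.
\]
Hence the best such factor leaves a price of order $(\kappa/\log\kappa)^{1/3}$.
\end{proposition}

There is a rule that does work. Tune ridge regression on the source, which gives the penalty $1/s$, and stop gradient flow at $t=s$. The bound of \citet{ali2019} holds at this time for every target, so the price is at most $1.2147$. Our Lemma~\ref{lem:flow} gives the cruder value $1+1/e$. In Proposition~\ref{prop:example}, this safe time is $n/d$, whereas $\ts\le\log(n/d)+O(1)$.

\section{Conclusion and future work}

We determined the worst-case cost of optimal early stopping under covariate shift, including its leading constant and its dependence on the condition number. Gradient flow and ridge regression have nearly the same risk when tuned for the target, but they are polynomially far apart when tuned on the source.

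Our stopping times minimize the expected risk, as in \citet{shen2022}. We have not analyzed the additional error from a finite validation set, or gradient descent with large steps. The upper bounds also rely on an isotropic signal. It would be interesting to know the price under source conditions, where ridge regression also has a target-dependent optimal penalty.

\appendix

\section{Deferred proofs}

The technical lemmas in Appendix~\ref{app:tech} depend only on Lemma~\ref{lem:risk}.

\subsection{The risk in each direction}

Let $g$ be as in \eqref{eq:filter}, so that $g$ decreases strictly and continuously from $1$ to $0$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\hS$, with orthonormal eigenvectors $v_i$. We use the rescaled variables $u_i=s\lambda_i$ and $\tau=t/s$. Define
\[
q(u,\tau)=(1+u)g(\tau u),\qquad\Delta(u,\tau)=\frac{(q(u,\tau)-1)^2}{u},\qquad\Delta(0,\tau)=0.
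\]
We call $u>0$ \emph{underfitted} at $\tau$ if $q(u,\tau)>1$, which means $\tau h(\tau u)<1$. Otherwise we call it \emph{overfitted}. For a nonzero $A\succeq0$ and $f\in\R^d$, put
\[
w_i(A)=\frac{v_i^\top Av_i}{1+u_i},\qquad
\cB_A=\frac{\norm{\theta^*}^2}{d}\sum_iw_i(A),\qquad
\av{f}_A=\frac{\sum_iw_i(A)f_i}{\sum_iw_i(A)}.
\]
We write $\Delta_\tau$ for the vector with entries $\Delta(u_i,\tau)$. Products and powers of vectors are entrywise.

\begin{lemma}\label{lem:risk}
We have $\cE_A(s\tau)=\cB_A(1+\av{\Delta_\tau}_A)$. In particular,
\begin{equation}\label{eq:price}
\price(s\tau)\le1+\av{\Delta_\tau}_T.
\end{equation}
Moreover, with $q=q(u,\tau)$,
\begin{align}
\Delta(u,\tau)&\le\frac{1-q}{u}\le\frac{1-g(\tau u)}{u}&&\text{if $u$ is overfitted},\label{eq:over}\\
\Delta(u,\tau)&\le\min\{q-1,\ u\,g(\tau u)^2\}&&\text{if $u$ is underfitted}.\label{eq:under}
\end{align}
\end{lemma}

\begin{proof}
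Since $g(0)=1$,
\[
\beta(t)-\beta^*=-g(t\hS)\beta^*+\hS^+(I-g(t\hS))X^\top\epsilon/n.
\]
The two terms are uncorrelated, and $\E\beta^*\beta^{*\top}=(\norm{\theta^*}^2/d)I$. So the second moment matrix of the error is diagonal in the basis $(v_i)$. With $g_i=g(\tau u_i)$, this gives
\begin{equation}\label{eq:biasvar}
\cE_A(s\tau)=\frac{\norm{\theta^*}^2}{d}\sum_iv_i^\top Av_i\Big(g_i^2+\frac{(1-g_i)^2}{u_i}\Big),
\end{equation}
where the last fraction is $0$ if $u_i=0$. Completing the square shows that the bracket equals $(1+\Delta(u_i,\tau))/(1+u_i)$. This proves the identity. It also gives $\cE_T\ge\cB_T$, and hence \eqref{eq:price}.

Inequality \eqref{eq:over} follows from $0\le1-q\le1-g(\tau u)\le1$. Inequality \eqref{eq:under} follows from $0<q-1\le u\,g(\tau u)\le u$.
\end{proof}

For ridge regression $\Delta(u,1)=0$ for all $u$. Thus $\cB_A$ is the risk of the best ridge estimator, whose penalty is $1/s$ for every $A$. From now on $g(x)=e^{-x}$, except in Section~\ref{app:filter} and Appendix~\ref{app:tech}.

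\begin{lemma}\label{lem:flow}
For gradient flow, the following hold.
\begin{enumerate}
\item[(a)] $\partial_\tau\Delta=2q(1-q)$.
\item[(b)] If $u$ is underfitted, then $\Delta(u,\tau)\le ue^{-2\tau u}\le1/(2e\tau)$. If $u$ is overfitted, then $\Delta(u,\tau)\le\tau$, and $\Delta(u,\tau)\le1/e$ when $\tau\le1$.
\item[(c)] The function $\cE_S$ attains its infimum, and every minimizer is a stationary point. Every stationary point $s\tau$ can be written as
\begin{equation}\label{eq:UL}
\tau=L/U<1,\qquad L=\log(1+U),\qquad0<U\le u_1.
\end{equation}
At such a time, $u>0$ is underfitted if and only if $u<U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\partial_\tau q=-uq$. Part (b) follows from \eqref{eq:over} and \eqref{eq:under}. For its last claim, when $\tau\le1$ we have
\[
1-q\le1-(1+u)e^{-u}=\int_0^uxe^{-x}\,dx\le u/e.
\]
For (c), let $\varphi(u)=\log(1+u)/u$, which decreases strictly from $1$ to $0$. The sign of $1-q(u,\tau)$ is that of $\tau-\varphi(u)$. Let $u_r$ be the smallest nonzero $u_i$. By (a), the derivative of $\cE_S$ is negative for $\tau<\varphi(u_1)$ and positive for $\tau>\varphi(u_r)$. So a minimizer exists, and every stationary point has $\tau=\varphi(U)$ for some $U\in[u_r,u_1]$.
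\end{proof}

The next lemma shows that, at a global minimum, badly underfitted directions carry little source weight.

\begin{lemma}\label{lem:tail}
Write $\tau=\ts/s$ as in \eqref{eq:UL}. Let $M\ge3$ and $f=\Delta_\tau\mathbf 1\{\Delta_\tau>M\}$. If $f\ne0$, then $L>\max\{4,\log M\}$ and
\[
\max_if_i\le\frac{U}{2eL},\qquad\av f_S\le\frac2U\le1,\qquad
\av{f^2}_S\le\frac1{2e(1-1/M)(\log M-1)}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flow}(b), every index with $f_i>0$ is underfitted, and
\[
M<\max_if_i\le\frac1{2e\tau}=\frac U{2eL}=\frac{e^L-1}{2eL}.
\]
The function $(e^L-1)/L$ is increasing, is at most $e^L$, and is less than $6e$ at $L=4$. Hence $L>4$, $L>\log M$ and $\tau<1/(6e)$.

We apply Lemma~\ref{lem:compare} with $\tau'=1/2$, $M_0=1$ and $V=(1-1/L)U$. Lemma~\ref{lem:flow}(b) gives $\Delta(u,1/2)\le1$ for all $u$. If $u\le2$, then $q(u,1/2)\ge1$, because $\varphi(2)>1/2$. Next,
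\[
q(2,\tau)=3e^{-2\tau}>2,\qquad q(V,\tau)=e\,\frac{1+V}{1+U}\ge e\Big(1-\frac1L\Big)>\frac{3e}4>2.
\]
Since $\log q(u,\tau)$ is concave in $u$, we get $q(u,\tau)\ge2$ on $[2,V]$. Lemma~\ref{lem:compare} now gives
\[
\av f_S\le\frac1{(1-1/M)(1-1/L)U}\le\frac2U.
\]
Multiplying the middle expression by $U/(2eL)$ and using $L>\log M$ bounds $\av{f^2}_S$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

All error terms below are uniform in $b$, $X$ and the index $i$, and may depend on $\alpha$. We have $s=U$. Since $b/(2b-2)\in(1/2,1]$, we have $\alpha\sqrt\kappa\le U\le b\kappa$ for large $\kappa$. Put $L=\log(1+U)$ and $K=U^{1-2/b}/b$. Then
\begin{equation}\label{eq:scales}
\delta L\to0,\qquad\frac{U^{1-1/b}}b\ge\frac{\sqrt U}b\to\infty,\qquad UK\le\alpha^2\kappa,\qquad(1-\alpha)^{2/b}K=(1+o(1))K_\alpha.
\end{equation}

\paragraph{The weights}
By \eqref{eq:close} and the monotonicity of eigenvalues,
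\[
u_i=(1+O(\delta))U\quad(i<d),\qquad u_d=(1+O(\delta))U/b\to\infty.
\]
Also $v_i^\top Sv_i=(1+O(\delta))\lambda_i$. Hence $w_i(S)=(1+o(1))/U$ for every $i$.

Let $\xi=(v_d^\top\be_d)^2$. Then $v_d^\top Sv_d=1/b+(1-\xi)(1-1/b)$, and this equals $(1+O(\delta))/b$. So $1-\xi=O(\delta)$, which gives
\[
w_d(T_0)=(1+o(1))\frac bU,\qquad\sum_{i<d}w_i(T_0)=O\Big(\frac\delta U\Big).
\]
Since $T=S+\frac{\kappa-1}bT_0$, both $w_d(T)$ and $\sum_{i<d}w_i(T)$ equal $(1+o(1))\kappa/U$. Thus the index $d$ has normalized weight $1/2+o(1)$ under $T$, and $1-o(1)$ under $T_0$.

\paragraph{The source-optimal time}
Consider first $\tau_0=L/U$. For $i<d$ we have $q(u_i,\tau_0)=1+O(\delta L)$, so $\Delta(u_i,\tau_0)=o(1/U)$. For the last index,
\[
q(u_d,\tau_0)=(1+o(1))\frac{U^{1-1/b}}b\to\infty,\qquad\text{so}\qquad\Delta(u_d,\tau_0)=(1+o(1))K.
\]
Let $\tau_\star=\ts/s$. The source weights are equal up to a factor $1+o(1)$. Optimality, \eqref{eq:scales} and $\kappa\le d-1$ therefore give
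\[
\sum_i\Delta(u_i,\tau_\star)\le(1+o(1))\sum_i\Delta(u_i,\tau_0)\le(\alpha^2+o(1))\frac{d-1}U.
\]
Hence some $i<d$ satisfies $(q(u_i,\tau_\star)-1)^2\le\alpha^2+o(1)$. For this index $q(u_i,\tau_\star)\ge1-\alpha-o(1)$, that is,
\[
\tau_\star u_i\le L-\log(1-\alpha)+o(1).
\]

\paragraph{The target risk}
We have $u_d/u_i=(1+O(\delta))/b$ and $\delta L\to0$. So every $\tau\le\tau_\star$ satisfies $\tau u_d\le(L-\log(1-\alpha))/b+o(1)$. It follows that
\[
q(u_d,\tau)\ge(1-o(1))(1-\alpha)^{1/b}\,\frac{U^{1-1/b}}b\to\infty,\qquad\text{so}\qquad\Delta(u_d,\tau)\ge(1-o(1))K_\alpha.
\]
On the other hand, $\Delta(u_j,\infty)=1/u_j=o(1)$ for every $j$. Lemma~\ref{lem:risk} and the weights computed above give both inequalities.

Finally, if the rows are Gaussian, then $X=ZS^{1/2}$ for a standard Gaussian matrix $Z$. Apply Lemma~\ref{lem:gauss} with $x=\sqrt d$. With probability at least $1-2e^{-d/2}$, all eigenvalues of $Z^\top Z/n$ lie between $(1-2/\sqrt U)^2$ and $(1+2/\sqrt U)^2$. Since $U^{-1/2}=O(\kappa^{-1/4})=o(\delta)$, this implies \eqref{eq:close}. \qed

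\subsection{Proof of Theorem~\ref{thm:global} and Corollary~\ref{cor:dim}}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $M\ge3$ and let $f$ be as in Lemma~\ref{lem:tail}, so that $\Delta_\tau\le M+f$. By \eqref{eq:price} and Lemmas~\ref{lem:tail} and~\ref{lem:reweight},
\begin{equation}\label{eq:explicit}
\price(\ts)\le2+M+\sqrt{\frac{\kappa}{8e(1-1/M)(\log M-1)}}.
\end{equation}
This also holds when $f=0$. Take $M=\sqrt\kappa/\log\kappa$. Then $M=o(\sqrt{\kappa/\log\kappa})$ and $\log M=(1/2+o(1))\log\kappa$, which proves the upper bound.

For the lower bound, use Proposition~\ref{prop:example} with $b=2+\log\kappa$ and note that $S\preceq T\preceq\kappa S$. Since $\frac{b-2}{2b-2}=\frac12-\frac1{2(1+\log\kappa)}$, we have
\[
K_\alpha=(\alpha+o(1))\sqrt{\frac{\kappa}{e\log\kappa}}.
\]
Thus $\price(\ts)\ge\cE_T(\ts)/\cE_T(\infty)\ge(\alpha-o(1))\sqrt{\kappa/(4e\log\kappa)}$. This holds for every fixed $\alpha<1$, so we may let $\alpha\to1$ slowly with $\kappa$.
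\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
If $S=\hS$, then $w_i(S)$ is proportional to $u_i/(1+u_i)$. Take $f$ from Lemma~\ref{lem:tail} with $M=\sqrt d/\log d$. If $f_i>0$, then $u_i\ge f_i>M$ by \eqref{eq:under}. So the normalized source weight of $i$ is at least $M/((M+1)d)$, and
\[
f_i^2\le(1+1/M)\,d\,\av{f^2}_S\le(1+o(1))\frac d{e\log d}.
\]
The upper bound follows from $\price(\ts)\le1+M+\max_if_i$. For the lower bound, use the target $T_0$ in Proposition~\ref{prop:example} with $\kappa=d-1$, $b=2+\log\kappa$ and $\hS=S$, and let $\alpha\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}

Let $s\tau$ be any stationary point of $\cE_S$, written as in \eqref{eq:UL}. If the condition number is at most $c$, then
\begin{equation}\label{eq:floor}
u_i\ge u_1/c\ge U/c\qquad\text{whenever }u_i>0.
\end{equation}

\paragraph{Part (a)}
Let $c=2$ and $u=u_i>0$. By \eqref{eq:floor}, $\tau=\varphi(U)\ge\varphi(2u)$, which means $e^{-2\tau u}\le1/(1+2u)$. If $u$ is underfitted, then $\Delta(u,\tau)\le u/(1+2u)<1/2$. If it is overfitted, then $\Delta(u,\tau)\le1/e$. By \eqref{eq:price}, the price is at most $3/2$ for every $T$.

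Conversely, take $b=2$, $\hS=S$ and the target $T_0$ in Proposition~\ref{prop:example}. Then $K_\alpha=(1-\alpha)/2$. Letting $\kappa\to\infty$ and then $\alpha\to0$ shows that the constant $3/2$ is sharp.

\paragraph{Part (b)}
Let $\Psi=b^{-1/2}\kappa^{(b-2)/(2b-2)}$. Since $\log\kappa\ge b-2$ and $(b-2)^2\ge(b-1)(b-3)$,
\begin{equation}\label{eq:psi}
\Psi\ge b^{-1/2}e^{(b-3)/2}\ge(2e)^{-1/2}.
\end{equation}

For the lower bound, take $\alpha=1/2$ and $\hS=S$ in Proposition~\ref{prop:example}. The condition number is $b\le c$. Since $b^{1/(b-1)}\le2$, we have $K_\alpha\ge\Psi/(4\sqrt2)$. This proves the bound when $\kappa$ exceeds a universal constant. For smaller $\kappa$, use $\Pi\ge1$ and $\Psi\le\sqrt\kappa$.

For the upper bound, suppose first that $c\ge2+\log\kappa$. Then $\Psi\ge\sqrt{\kappa/(eb)}$. The claim follows from Theorem~\ref{thm:global} for large $\kappa$, and from \eqref{eq:explicit} with $M=3$ for bounded $\kappa$.

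Now suppose that $b=c$. Take $f$ from Lemma~\ref{lem:tail} with $M=3$, so that $\price(\ts)\le4+\av f_T$. By \eqref{eq:psi}, it suffices to show $\av f_T=O(\Psi)$, and we may assume $f\ne0$. If $c>2L$, then Lemma~\ref{lem:tail} and \eqref{eq:psi} give
\[
\av f_T\le\max_if_i\le\frac{e^L-1}{2eL}\le\frac{e^{c/2-1}}c\le\sqrt e\,\Psi.
\]
If $c\le2L$, then $U/c\ge1/(2\tau)$, so $ue^{-2\tau u}$ is decreasing for $u\ge U/c$. By \eqref{eq:floor},
\[
\max_if_i\le\frac Uce^{-2L/c}\le\frac{U^{1-2/c}}c.
\]
Lemmas~\ref{lem:tail} and~\ref{lem:reweight} also give $\av f_T\le2\kappa/U$. A weighted geometric mean of the two bounds eliminates $U$:
\[
\av f_T\le\Big(\frac{U^{1-2/c}}c\Big)^{\frac c{2c-2}}\Big(\frac{2\kappa}U\Big)^{\frac{c-2}{2c-2}}
=c^{-\frac c{2c-2}}(2\kappa)^{\frac{c-2}{2c-2}}\le\sqrt2\,\Psi.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

\paragraph{Upper bounds}
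Write $\tau=\topt/s$ as in \eqref{eq:UL}. Let $q_i=q(u_i,\tau)$ and $f=\Delta_\tau\mathbf 1\{q>1\}$. By Lemma~\ref{lem:flow}(b), $\price(\topt)\le1+1/e+\av f_T$. Stationarity and Lemma~\ref{lem:flow}(a) give
\begin{equation}\label{eq:balance}
\av{q(q-1)\mathbf 1\{q>1\}}_S=\av{q(1-q)\mathbf 1\{q\le1\}}_S\le\tfrac14.
\end{equation}
By \eqref{eq:under}, $\av{f^2}_S\le1/4$, and hence $\av f_S\le1/2$. Lemma~\ref{lem:reweight} gives $\av f_T\le1/2+\sqrt\kappa/4$, which proves the first upper bound.

Suppose that the condition number is at most $c$. Every underfitted $u_i$ lies in $[U/c,U)$. Hence $\max_if_i\le Ue^{-2L/c}\le U^{1-2/c}$, and \eqref{eq:balance} gives $\av f_S\le c/(4U)$. The geometric mean used above yields
\[
\price(\topt)\le2+(c\kappa)^{\frac{c-2}{2c-2}}.
\]
The bound $3/2$ for $c=2$ was proved above for every stationary point.

\paragraph{Lower bounds}
Proposition~\ref{prop:example} covers all $t\le\ts$, including $\topt$. So the lower bounds of Theorem~\ref{thm:cond} hold for $\Piloc$ as well.

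It remains to show $\Piloc(\kappa)\ge\sqrt\kappa/4-1$, and we may assume $\kappa>4$. Take the instance of Lemma~\ref{lem:two} with $u=\sqrt\kappa/2-1$ and $U$ large. Let $\tau_1=\log(2+2U)/U$, so that $q(U,\tau_1)=1/2$. Since $q(u,\tau_1)\le1+u$, the derivative of $\Delta(U,\tau)+\eta\Delta(u,\tau)$ at $\tau_1$ is at least
\[
\frac12-\frac{2u(1+u)}\kappa>0.
\]
It is negative at $0$, so $\topt<\tau_1$. Letting $U\to\infty$ sends $\tau_1$ to $0$, and Lemma~\ref{lem:two}(b) gives
\[
\Piloc(\kappa)\ge\frac\kappa{2\kappa+1}\Big(\frac{\sqrt\kappa}2-1\Big)\ge\frac{\sqrt\kappa}4-1.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

Let $h_1=h(1)$ and $H=h(x_\kappa)$. For $\tau\ge1$, every $u>0$ is overfitted and $\Delta(u,\tau)$ increases strictly in $\tau$. So $\cE_S$ has a minimizer $s\tau$, and every minimizer has $\tau\le1$.

\paragraph{Upper bound}
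We have $1-g(x)\le\min\{1,xh(x)\}\le h_1x$ and $g(x)\le1/(1+x)$. By \eqref{eq:over} and \eqref{eq:under},
\begin{equation}\label{eq:crude}
\Delta(u,z)\le\max\Big\{h_1z,\ \frac1{4z}\Big\}\qquad\text{for all }u\ge0,\ z>0.
\end{equation}
Let $\tau'=1/(2h_1)$. If $\tau\ge\min\{\tau',1/(4H)\}$, then $\Delta_\tau\le\max\{h_1,H\}$, and \eqref{eq:price} gives the claim.

Otherwise, apply Lemma~\ref{lem:compare} with $M_0=h_1/2$, $M=h_1$ and $V=4x_\kappa H$. By \eqref{eq:crude}, $\Delta(u,\tau')\le M_0$ for all $u$. If $u\le2$, then $\tau'u\le1$ and $\tau'h(\tau'u)\le1/2$, so $q(u,\tau')\ge1$. If $2\le u\le V$, then $\tau u\le x_\kappa$ and $\tau h(\tau u)\le1/4$, so
\[
q(u,\tau)\ge\frac{1+u}{1+u/4}\ge2.
\]
Hence $f=\Delta_\tau\mathbf 1\{\Delta_\tau>h_1\}$ satisfies $\av f_T\le\kappa\av f_S\le2\kappa/V=H/2$. The price is therefore at most $1+h_1+H/2$.

\paragraph{Lower bound}
If $x_\kappa<1$, then $H\le h_1$ and the claim follows from $\Pi_h\ge1$. Otherwise take the instance of Lemma~\ref{lem:two} with $u=H/4$ and $U=x_\kappa H\ge1$. Then $4uU=\kappa$, so a minimizer satisfies $q(U,\tau)\ge1/2$. This rearranges to
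\[
\tau h(\tau U)\le2+1/U\le3.
\]
If $\tau\ge1/H$, then $h(\tau U)\ge H$. So $\tau\le3/H$ in every case, which gives $\tau u\le1$ and $g(\tau u)\ge1/(1+h_1)$. By Lemma~\ref{lem:two}(b), the price is at least $H/(12(1+h_1)^2)$.

Finally, $x_\kappa\to\infty$ as $\kappa\to\infty$, so $\Pi_h$ is bounded exactly when $h$ is. For $m$ proximal point steps, $h$ is a polynomial of degree $m-1$ with positive coefficients. Hence $x_\kappa\asymp_m\kappa^{1/(2m-1)}$ and $H\asymp_m\kappa^{(m-1)/(2m-1)}$. \qed

\subsection{Proof of Proposition~\ref{prop:longer}}

Let $G=a+\sqrt{\kappa/(a\log\kappa)}$. Then $G\ge(\kappa/\log\kappa)^{1/3}$, and this is attained up to a factor $2$ at $a=(\kappa/\log\kappa)^{1/3}$.

\paragraph{Upper bound}
Take $\tau$ and $f$ from Lemma~\ref{lem:tail} with $M=3\kappa^{1/4}=O(G)$. Let $\tilde f=\Delta_{a\tau}\mathbf 1\{\Delta_{a\tau}>M+a\}$. If $\tilde f_i>0$, then $u_i$ is underfitted at $a\tau$ by Lemma~\ref{lem:flow}(b). So $q(u_i,\tau)\ge q(u_i,a\tau)>1$, and
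\[
\tilde f_i\le f_i,\qquad\tilde f_i\le\frac1{2ea\tau}=\frac U{2eaL}.
\]
If $\tilde f\ne0$, Lemma~\ref{lem:tail} gives $\av{\tilde f}_S\le1$ and $\av{\tilde f^2}_S\le1/(eaL)\le4/(ea\log\kappa)$. In either case, \eqref{eq:price} and Lemma~\ref{lem:reweight} give
\[
\price(a\ts)\le2+M+a+\sqrt{\frac\kappa{ea\log\kappa}}=O(G).
\]

\paragraph{Lower bound}
First take $\hS=S=T=I$ and $s=1/a$, so that every $u_i$ equals $u=1/a$. The minimizer is $\tau=\varphi(u)\ge\log2$, so $g(a\tau u)\le1/2$. By \eqref{eq:biasvar}, $\cE_T(a\ts)\ge(a/4)\,\cE_T(0)$. This gives the term $a$, and it settles the case $a\ge\kappa$.

For $a<\kappa$, let $b=a\log\kappa\ge1$. Take the instance of Lemma~\ref{lem:two} with $u=\frac12\sqrt{\kappa/b}$ and $U=\frac12\sqrt{\kappa b}$. By part (c) of that lemma, a minimizer satisfies $\tau\le\log(2+2U)/U$. Since $2+2U\le2+\kappa\sqrt{\log\kappa}\le\kappa^2$,
\[
a\tau u\le\frac{\log(2+2U)}{\log\kappa}\le2.
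\]
Part (b) of the lemma gives $\price(a\ts)\ge e^{-4}u/3$, which has order $\sqrt{\kappa/(a\log\kappa)}$. \qed

\section{Technical lemmas}\label{app:tech}

In this section $g$ is any function of the form \eqref{eq:filter}.

\begin{lemma}\label{lem:reweight}
If the shift is at most $\kappa<\infty$ and $f\ge0$, then
\[
\av f_T\le\kappa\av f_S\qquad\text{and}\qquad\av f_T\le\av f_S+\tfrac12\sqrt{\kappa\av{f^2}_S}.
\]
\end{lemma}

\begin{proof}
Rescale $T$ so that $S\preceq T\preceq\kappa S$. Let $\omega_i=w_i(T)/w_i(S)\in[1,\kappa]$ and $D=\av{\omega-1}_S\ge0$. Then $\av f_T=\av{\omega f}_S/(1+D)$, which gives the first bound. By the Cauchy--Schwarz inequality,
\[
\av{\omega f}_S=\av f_S+\av{(\omega-1)f}_S\le\av f_S+\sqrt{D\,\kappa\av{f^2}_S}.
\]
The second bound follows from $\sqrt D/(1+D)\le1/2$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $s\tau$ be a global minimizer of $\cE_S$, and let $\tau'\ge\tau$, $V>0$ and $M>M_0>0$. Assume that $\Delta(u,\tau')\le M_0$ for all $u$, and that each $u\le V$ satisfies $q(u,\tau')\ge1$ or $q(u,\tau)\ge2$. Then $f=\Delta_\tau\mathbf 1\{\Delta_\tau>M\}$ satisfies
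\[
\av f_S\le\frac1{(1-M_0/M)V}.
\]
\end{lemma}

\begin{proof}
We first show that $\Delta(u,\tau')-\Delta(u,\tau)\le1/V$ for every $u$. Note that $0\le q(u,\tau')\le q(u,\tau)$. If $q(u,\tau')\ge1$, the difference is therefore at most $0$. If $q(u,\tau')<1$, then $\Delta(u,\tau')\le1/u$. In that case, either $u>V$ and $1/u<1/V$, or $q(u,\tau)\ge2$ and $1/u\le\Delta(u,\tau)$.

If $\Delta(u,\tau)>M$, the same difference is at most $-(1-M_0/M)\Delta(u,\tau)$. Together with optimality and Lemma~\ref{lem:risk}, these two bounds give
\[
0\le\av{\Delta_{\tau'}-\Delta_\tau}_S\le\frac1V-\Big(1-\frac{M_0}M\Big)\av f_S.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
For $1\le\kappa<\infty$ and $0<u\le U$, there is an instance with $s=1$ and shift at most $\kappa$ that has the following properties.
\begin{enumerate}
\item[(a)] $\cE_S(\tau)$ is an increasing affine function of $\Delta(U,\tau)+\eta\Delta(u,\tau)$, where $0<\eta\le1/\kappa$.
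\item[(b)] For all $\tau\ge0$, $\ \price(\tau)\ge\cE_T(\tau)/\cE_T(\infty)\ge\frac\kappa{2\kappa+1}\,u\,g(\tau u)^2$.
\item[(c)] If $4uU\le\kappa$, then every global minimizer $\tau$ of $\cE_S$ satisfies $q(U,\tau)\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $n=d=\lceil\kappa\rceil+1$, $\norm{\theta^*}=\sigma$, and
\[
\hS=S=\diag(U,\dots,U,u),\qquad T=\diag(U,\dots,U,\kappa u).
\]
Part (a) is Lemma~\ref{lem:risk} with $\eta=\frac{u/(1+u)}{\lceil\kappa\rceil U/(1+U)}$. For (b), formula \eqref{eq:biasvar} gives
\[
\cE_T(\tau)\ge\frac{\sigma^2}d\,\kappa u\,g(\tau u)^2,\qquad\cE_T(\infty)=\frac{\sigma^2}d(\lceil\kappa\rceil+\kappa).
\]
For (c), choose $\tau_0$ with $q(U,\tau_0)=1$. Then $\tau_0h(\tau_0u)\le\tau_0h(\tau_0U)=1$, so $1\le q(u,\tau_0)\le1+u$ and $\Delta(u,\tau_0)\le u$. By (a), a minimizer satisfies
\[
\frac{(q(U,\tau)-1)^2}U\le\eta\,\Delta(u,\tau_0)\le\frac u\kappa\le\frac1{4U}.\qedhere
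\]
\end{proof}

\begin{lemma}[\citealp{davidson2001}]\label{lem:gauss}
Let $Z\in\R^{n\times d}$, with $n\ge d$, have independent standard normal entries, and let $x>0$. With probability at least $1-2e^{-x^2/2}$, all $d$ singular values of $Z$ lie in $[\sqrt n-\sqrt d-x,\ \sqrt n+\sqrt d+x]$.
\end{lemma}

\end{document}
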